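# A Sharp Frequency Threshold between Smooth and Chaotic Spike Adding in the Slowly Forced FitzHugh–Nagumo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A FitzHugh–Nagumo neuron with timescale ratio $\varepsilon$ bursts when it is driven by a sinusoid of low frequency $\omega$. We study how its bursts gain spikes when $\varepsilon$ is small, $\omega\le\varepsilon^{5/3}$, and the amplitude lies in a compact range where the only folded singularities are one folded node and one folded saddle. We prove that the burst begins a phase $D\lambda\sqrt{\varepsilon\log(1/\varepsilon)}$ after the folded node, where $\lambda$ is explicit, $D\ge1-o(1)$ always, and $D=1+o(1)$ for all but a vanishing fraction of frequencies. For $D\le4/3$ we obtain the spike count and an explicit threshold $\omega_c$ of order $\varepsilon^2\log(1/\varepsilon)$. At frequencies a fixed fraction or more below $\omega_c$, one periodic burst attracts every solution, even during spike-adding transitions. At frequencies a fixed fraction or more above $\omega_c$, every transition at which the folded node is away from resonance carries a topological horseshoe: bursts of $n$ and $n+1$ spikes can follow one another in any order. Transitions of both kinds exist.

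**MSC codes.** 34E17, 34E13, 34C25, 34C28, 37N25.

## 1. Introduction

A bursting neuron alternates between trains of spikes and silence. When a parameter changes, the trains lengthen one spike at a time. A basic question is whether such a transition merely deforms a stable rhythm or creates complicated dynamics.

Both outcomes have been reported. For square-wave bursters, Terman [21] showed that the transition can produce a horseshoe. Lee and Terman [13] proved uniqueness and stability of the periodic burst away from the transitions, and Carter [5] constructed a continuous branch of bursts through them. Barrio et al. [2] distinguish continuous from chaos-induced spike adding in numerical studies. Folded saddle canards are known to organize spike adding in other bursters [6, 7] and to generate horseshoes in the forced van der Pol equation [9]. We know of no earlier theorem that locates the border between the two kinds of transition.

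Melland, Curtu and Aminzare [15] studied spike adding in the FitzHugh–Nagumo (FHN) model with slow periodic input. Their bursts begin near a folded node and end near a folded saddle. They computed the spike-adding diagram and proposed an empirical spike-count formula. They left open the interaction of the canard and delayed-Hopf mechanisms at burst onset, and the bifurcation structure of the transitions.

In this paper we show that the type of a transition is decided by a competition between their two folded singularities. Write the input frequency as $\omega=\varepsilon\delta$. A folded saddle canard amplifies perturbations by up to $e^{I/\varepsilon}$, for an explicit constant $I$. The silent phase contracts them by about $\varepsilon^{\nu}$, where $\nu\asymp1/\delta$ is essentially the eigenvalue ratio of the folded node. The delayed escape from the folded node typically gives back half of this exponent. The balance lies at $\delta\asymp\varepsilon\log(1/\varepsilon)$, so it cannot be seen by sending $\varepsilon$ and $\delta$ to zero one after the other.

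We prove three things, for small $\varepsilon$, all $0<\delta\le\varepsilon^{2/3}$, and the amplitudes specified in Sec. 2.

- The onset delay obeys a single law for most frequencies, uniformly as $\delta\to0$.
- When the delay is at most $4/3$ of this typical value, the spike count has a two-term asymptotic formula.
- Under the same condition, the balance above is a sharp threshold. There is global convergence below it, and chaos at every nonresonant transition above it.

The onset problem has a substantial history. Contraction in the funnel of a folded node is described in [4], and the resonances of the node in [3, 22]. The meeting of canard and delayed-Hopf dynamics is analyzed in [12, 14]. For fixed $\varepsilon$, the theory of delay and of its limitation by complex singularities is due to Neishtadt [16, 17]. Kristiansen and Szmolyan [10] relate divergent series to analytic weak manifolds near a planar saddle-node. We need estimates that are uniform in both small parameters. We obtain them from the divergence of a formal series, using the Cauchy–Heine argument of Gevrey asymptotics [1].

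Sec. 2 introduces the model and states the results. Sec. 3 treats the silent phase and the folded node, and Sec. 4 the active phase. Sec. 5 establishes the two spike-adding mechanisms. Sec. 6 is a short discussion, and the series calculations are in the Appendix.

## 2. The slowly forced FHN model and the main results

Consider
$$\frac{dx}{dt}=x-\frac{x^3}{3}-y-a+E\sin\omega t,\qquad \frac{dy}{dt}=\varepsilon(x-by),\tag{1}$$
where $0<b<1$ and $\mu:=b(a+2/3)-1>0$. The values $a=0.875$, $b=0.8$ of [15] are included. Put
$$\omega=\varepsilon\delta,\quad \tau=\varepsilon t,\quad Y=y+a-E\sin\omega t,\quad R=E\sqrt{b^2+\delta^2},\quad \psi=\omega t+\arctan(\delta/b).$$
With $z=(x,Y)$ and primes for $d/d\tau$, the system becomes
$$\varepsilon x'=x-\frac{x^3}{3}-Y,\qquad Y'=x-bY+ab-g,\qquad \psi'=\delta,\qquad g=R\sin\psi.\tag{2}$$
We use $(\delta,R)$ as the input parameters. On a function of $x$, a prime denotes $d/dx$.

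Let $G(x)=(1-b)x+bx^3/3+ab$, so that $G(-1)=\mu$. The super-critical manifold of [15] is the curve of frozen equilibria, $\bar x(\psi)=G^{-1}(g)$. Throughout,
$$R\in[R_1,R_2]\subset(\mu,G(1)),\qquad 0<\delta\le\varepsilon^{2/3}.\tag{3}$$
For small $\varepsilon$ this lies in Region II of [15]. The fold $x=-1$ carries a folded node at $\psi_N=\arcsin(\mu/R)$ and a folded saddle at $\psi_S=\pi-\psi_N$. Set
$$\ell=\log\frac1\varepsilon,\qquad \lambda=\frac1{2\sqrt{R^2-\mu^2}},\qquad \nu=\frac\lambda\delta,\qquad s_*=\lambda\sqrt{\varepsilon\ell}.$$
By the eigenvalue formulas in [15], the folded node has eigenvalue ratio $\nu-2+O(\delta)$. We also need
$$I=\int_{-1}^1\frac{(1-x^2)^2}{G(x)-\mu}\,dx,\qquad T(g)=\int_{1\le|x|\le2}\frac{x^2-1}{|G(x)-g|}\,dx,\qquad A(R)=\int_{\psi_N}^{\psi_S}\frac{d\psi}{T(R\sin\psi)}.$$

A *cycle* is the phase interval from $\psi_0=-\pi/2$ to $\psi_0+2\pi$, modulo $2\pi$, and $\Pi$ is the corresponding period map. A *spike* is an upward crossing of $x=1$.

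Let $z_*$ be the solution through the folded saddle, $z_*(\psi_S-2\pi)=(-1,-2/3)$. In the cycle starting at $\psi_0$, let $\psi_N+Ds_*$ be the first phase at which it reaches $x=1$. Put $D=\infty$ if there is none. We call $D$ the *normalized delay*. We call $(\delta,R)$ a *spike-adding point* if $z_*$ is tangent to $x=1$ during this cycle. Its spike count can change only at such points.

**Theorem 1 (onset and spike count).** *As $\varepsilon\to0$, the following hold uniformly under (3).*

*(i) $D\ge1-o(1)$.*

*(ii) Fix $\eta>0$. For every $R$ and every $0<\delta_1\le\varepsilon^{2/3}$, the set of $\delta\in[\delta_1/2,\delta_1]$ with $D>1+\eta$ has measure $o(\delta_1)$.*

*(iii) Suppose $D\le4/3$. In all its late cycles, every solution first spikes at phase $\psi_N+(D+o(1))s_*$, and its number $N$ of spikes satisfies*
$$\delta N=A(R)-\frac{(D+o(1))\,s_*}{T(\mu)}.\tag{4}$$
*For $z_*$ this holds already in the cycle starting at $\psi_0$.*

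For $D\le4/3$ define
$$\delta_c=\frac{(2-D^2)\,\varepsilon\log(1/\varepsilon)}{4I\sqrt{R^2-\mu^2}},\qquad \omega_c=\varepsilon\delta_c.$$
By Theorem 1, the factor $2-D^2$ is $1+o(1)$ for most frequencies.

**Theorem 2 (the threshold).** *Fix $\eta\in(0,1/4]$. For all sufficiently small $\varepsilon$, and parameters satisfying (3) and $D\le4/3$, the following hold.*

*(i) If $\delta\le(1-\eta)\delta_c$, there is an exponentially stable solution with the period of the input, and it attracts every solution.*

*(ii) Suppose that $\delta\ge(1+\eta)\delta_c$, that $(\delta,R)$ is a spike-adding point, and that $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$. Then, for some $n$, counting spikes in successive cycles semiconjugates $\Pi$, on a compact invariant set, to the full shift on $\{n,n+1\}^{\mathbb Z}$. Every periodic sequence is realized by a periodic solution.*

*(iii) Fix $\theta>0$ and $R_0\in(R_1,R_2)$. For all sufficiently small $\varepsilon$ there is an arc of parameters on which $|R-R_0|$, $|D-1|$ and $|\delta/\delta_c-\theta|$ are less than $\eta$ and $\operatorname{dist}(\nu,\mathbb Z)\ge1/4$. The change of $N$ along this arc tends to infinity as $\varepsilon\to0$. In particular, the arc contains spike-adding points.*

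Part (i) includes the spike-adding points. There the stable burst depends smoothly on the parameters and gains its new spike without a bifurcation. Part (iii) shows that both kinds of transition occur arbitrarily close to the threshold.

**Conventions.** Positive constants $c,C$ are independent of $\varepsilon,\delta,R$, but may depend on previously fixed numbers. We write $X\asymp X_1$ if $cX_1\le X\le CX_1$. We write
$$X\lesssim X_1\quad\text{if}\quad X\le e^{o(\ell/|\delta|)}X_1,$$
and $X\simeq X_1$ if this holds in both directions. This notation absorbs fixed powers of $\varepsilon$ and $\delta$, and factors $e^{C/|\delta|}$. *Exponentially small* means $O(e^{-c\ell/|\delta|})$. Finally, $L=\ell^{1/4}$.

For all large $k$, the vector field points into the rectangle $|x|\le k$, $|Y|\le2k/b$. We fix one such rectangle $\mathcal B$, which absorbs every solution.

## 3. Fast-slow analysis of the silent phase

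In this section $\delta$ may be complex, with $|\arg\delta|\le\pi/8$ and $|\delta|\le\varepsilon^{3/5}$. A prime means $\delta\,d/d\psi$, and $\nu=\lambda\operatorname{Re}(1/\delta)$. Write
$$s=\psi-\psi_N,\qquad m=\bar x^2-1=-s/\lambda+O(s^2).$$

### 3.1. Linear estimates along the super-critical manifold

The difference $\zeta=(\xi,\upsilon)$ of two solutions satisfies
$$\varepsilon\xi'=-\tilde m\xi-\upsilon,\qquad \upsilon'=\xi-b\upsilon+f,\tag{5}$$
with $f=0$ and $\tilde m=(x_1^2+x_1x_2+x_2^2)/3-1$. Tangent vectors are the case $x_1=x_2$. For any function $\hat x(\psi)$, put
$$\hat z=(\hat x,\ \hat x-\hat x^3/3-\varepsilon\hat x'),\qquad \mathcal E[\hat x]=\varepsilon\delta^2\hat x_{\psi\psi}+\delta(\hat x^2-1+\varepsilon b)\hat x_\psi+G(\hat x)-g.$$
Then $z-\hat z$ satisfies (5) with $f=\mathcal E[\hat x]$. We write $\bar z$ for $\hat z$ when $\hat x=\bar x$. For real $\delta$, the norm $\|\zeta\|^2=\varepsilon|\xi|^2+|\upsilon|^2$ obeys
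$$\tfrac12(\|\zeta\|^2)'=-\tilde m\xi^2-b\upsilon^2+f\upsilon.\tag{6}$$

Let $J_-\subset(\psi_S-2\pi,\psi_N)$ be the interval where $m\ge L\sqrt\varepsilon$. Let $J_+\subset(\psi_N,\pi/2]$ be the interval where $m\le-L\sqrt\varepsilon$. On these intervals put
$$\chi=m\xi+\upsilon,\qquad \kappa=L^{-1/2},\qquad |\zeta|_*=\max(|\upsilon|,|\chi|/\kappa).$$
Call $\zeta$ *slow* if $|\chi|\le\kappa|\upsilon|$, and *fast* otherwise.

**Proposition 1.** *Let $f=0$ and $\tilde m=m+O(\sqrt\varepsilon)$.*

*(i) On $J_-$, slow vectors stay slow. The amplification from the left endpoint to $\psi_0$ is $\lesssim\varepsilon^{\nu/2}$. From a point $\psi\ge\psi_0$ to the right endpoint it is $\lesssim(\sqrt\varepsilon/|s|)^\nu$. Both estimates hold with $\simeq$ for slow vectors. A vector that is fast at the end of a fixed subinterval has shrunk by $e^{-c/(\varepsilon|\delta|)}$ across it.*

*(ii) Within $|s|\le CL\sqrt\varepsilon$, the norm $\|\zeta\|$ changes by a factor $e^{O(L^2/|\delta|)}\simeq1$.*

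*(iii) On $J_+$, fast vectors stay fast. From $s=d_1s_*$ to $s=d_2s_*$, where $d_1\le d_2\le2$, the amplification is $\lesssim\varepsilon^{-\nu(d_2^2-d_1^2)/2}$. This holds with $\simeq$ for initially fast vectors. The amplification is $\lesssim1$ for vectors that remain slow. Backward from $s_2$ to $s_1$, it is $\lesssim(s_1/s_2)^\nu$.*

*(iv) For real $\delta$, a vector that has been fast on $J_+$ for one unit of $\tau$ satisfies $|\upsilon|\le C\varepsilon|\xi/m|$.*

*Proof.* Substitution gives
$$\upsilon'=\frac{\chi-\upsilon}{m}-b\upsilon,\qquad \chi'=-\frac m\varepsilon\Big(\chi+O(\kappa^2)(|\chi|+|\upsilon|)\Big).$$
Consequently,
$$\begin{aligned}\partial_\psi\log|\upsilon|&=-\operatorname{Re}(1/\delta)\Big(\frac{1+O(\kappa)}m+b\Big)&&\text{if }|\chi|\le\kappa|\upsilon|,\\ \partial_\psi\log|\chi|&=-\operatorname{Re}(1/\delta)\,(1+O(\kappa))\,\frac m\varepsilon&&\text{if }|\chi|\ge\kappa|\upsilon|.\end{aligned}\tag{7}$$
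Both rates have the sign of $-m$, since $b<1$ and $m\ge-1$. The second exceeds the first in modulus by a factor at least $cL^2$. This proves the invariance statements. Integration proves the rest of (i) and (iii), because $|m_\psi|=1/\lambda$ at both folded singularities.

In (ii), $|\partial_\psi\log\|\zeta\||\le CL/(\sqrt\varepsilon|\delta|)$. For (iv), the ratio $w=\upsilon/\chi$ satisfies $w'=-(1+o(1))|m|w/\varepsilon+O(1/|m|)$. It therefore relaxes to $O(\varepsilon/m^2)$. ∎

Let $z_-$ be the solution equal to $\bar z$ at the left endpoint of $J_-$, and $z_+$ the solution equal to $\bar z$ at $\pi/2$. By (7), $|\zeta|_*$ decays at rate at least $c/|\delta m|$, forward on $J_-$ and backward on $J_+$. Since $\mathcal E[\bar x]=O(|\delta m|)$ there, a continuation argument gives
$$|z_\pm-\bar z|_*\le C|\delta m|/\kappa,\qquad x_\pm=\bar x+o(\sqrt\varepsilon)\quad\text{on }J_\pm.\tag{8}$$
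These solutions are holomorphic in $\delta$.

### 3.2. Passage through the folded node

The next proposition is proved in the Appendix. In part (i), $\arg\delta$ is unrestricted.

**Proposition 2.** *(i) For each $\vartheta>0$ there is $r>0$ with the following property for small $\varepsilon$. Suppose that $|\delta|\le\varepsilon^{3/5}$, $n|\delta|\le\ell^2$, and*
$$|1-k\delta/\lambda|>\vartheta(1+k|\delta|)\qquad(0\le k\le n).$$
*Then there is $\hat x_n=\bar x+O(\delta)$, holomorphic in $\delta$ and in $|s|<r$, with $|\mathcal E[\hat x_n]|\le(|s|/r)^n$.*

*(ii) There are fixed $\vartheta$ and $M_0>1$ such that the following holds for every $0<\delta_1\le\varepsilon^{2/3}$. There exist $n\asymp\ell/\delta_1$ and $\delta_*$, with $|\arg\delta_*|=\pi/16$ and $\delta_1/M_0\le|\delta_*|\le M_0\delta_1$, to which (i) applies, and for which*
$$|x_--\hat x_n|\ge e^{-C/\delta_1}\quad\text{at some }s_1\in[-r/4,-r/8].$$

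**Proposition 3.** *Fix $d\in(0,1)$ and let $n=\lfloor d\nu\rfloor$. Then $\|z_--\hat z_n\|\lesssim\varepsilon^{d\nu/2}$ for $|s|\le CL\sqrt\varepsilon$, and this difference remains exponentially small up to $s=ds_*$. Also $\|z_+-\hat z_n\|\lesssim\varepsilon^{d\nu/2}$ on $J_+\cap\{s\le2s_*\}$.*

*Proof.* Proposition 2(i) applies because $n|\delta|\le d\lambda$. Use variation of constants in (5), starting at $s=-r/2$. The initial difference contributes $\lesssim\varepsilon^{\nu/2}$ at the end of $J_-$. A source at a point $s$ of $J_-$ contributes
$$\lesssim(|s|/r)^n(\sqrt\varepsilon/|s|)^\nu\lesssim\varepsilon^{n/2}.$$
Sources in $|s|\le2s_*$ also have size $\lesssim\varepsilon^{n/2}$. By Proposition 1, the total is $\lesssim\varepsilon^{\nu(d-d^2)/2}$ up to $ds_*$. This maintains the hypothesis on $\tilde m$. The argument for $z_+$ runs backward from $r/2$. ∎

The next result is a form of the resonance condition at a turning point; see [8] for that theory. Put $\rho=\lambda L\sqrt\varepsilon$.

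**Proposition 4.** *Let $\hat x=\hat x_n$ with $n\ge c/|\delta|$, and suppose that $\tilde m-(\hat x^2-1)$ is exponentially small on $[-2\rho,2\rho]$. Assume either that $|\arg\delta|=\pi/16$, or that $\delta\ge c\varepsilon\ell$ is real and $\operatorname{dist}(\nu,\mathbb Z)\ge\eta$. Then a nonzero homogeneous solution of (5) that is slow at $s=-2\rho$ is fast at $s=2\rho$.*

*Proof.* Suppose not. By Proposition 1(ii), replacing $\tilde m$ by $\hat x^2-1$ causes an exponentially small relative error. We obtain a nonzero solution, holomorphic in $|s|<r$, with $|\chi|\le2\kappa|\upsilon|$ at both $\pm2\rho$. The ratio $k=\xi/\upsilon$ satisfies
$$\varepsilon\delta k_s=-(\varepsilon k^2+m_1k+1),\qquad m_1=\hat x^2-1-\varepsilon b.$$
The smaller root of this quadratic is
$$k_0=-1/m_1+O(\varepsilon/|s|^3).$$
It is holomorphic for $\rho/2\le|s|\le r_1$, with $r_1$ small and fixed. The difference $k_1=k-k_0$ is $o(1/\rho)$ at $\pm2\rho$. While $|s|\asymp\rho$ and $|k_1|\le1/\rho$,
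$$\partial_sk_1=(1+o(1))\frac{s}{\lambda\varepsilon\delta}\,k_1+O(\rho^{-2}).$$

Follow the four polygonal paths that run from $\pm2\rho$ to $\pm\rho$ and then to $i\rho$ or $-i\rho$. Along each, $\arg(s\,ds)$ is within $\pi/4$ of $\pi$, so this equation is contracting. On the square with vertices $\pm\rho,\pm i\rho$ we get
$$|k_1|\le C\varepsilon|\delta|\rho^{-3}+\rho^{-1}e^{-cL^2/|\delta|}.$$
In particular $\upsilon\neq0$ on the square. Since $\delta\upsilon_s/\upsilon=k-b$, the number of zeros of $\upsilon$ inside it is
$$\frac1{2\pi i\delta}\oint k_0\,ds+o(1)=-\frac1{\delta\,\partial_sm_1(s_0)}+O(\varepsilon/|\delta|)+o(1).\tag{9}$$
Here $s_0$ is the zero of $m_1$, and the contour was moved to $|s|=r_1$.

The right side of (9) is $(\lambda+o(1))/\delta$. This is not an integer when $|\arg\delta|=\pi/16$.

For real $\delta$, note that $\hat x(s_0)=-1+O(\varepsilon)$. The bounds on $\mathcal E[\hat x]$ and its derivative at $s_0$ give
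$$s_0=O(\varepsilon),\qquad \hat x_s-2\delta\hat x_s^2=\frac1{2\lambda}+O(\varepsilon).$$
Thus (9) equals $\nu-1+o(1)$, which is again not an integer. ∎

### 3.3. The exit point for most frequencies

For real $\delta$, define the *exit* $s=D_es_*$ as the first point of $J_+$ at which $|x_--x_+|=\sqrt\varepsilon$. Put $D_e=\infty$ if there is none. Proposition 3 gives $D_e\ge1-o(1)$.

**Proposition 5.** *Theorem 1(ii) holds with $D_e$ in place of $D$.*

*Proof.* Fix $d<1$ close to $1$, and put $K(\delta)=(z_--z_+)|_{s=ds_*}$. By Proposition 3, $K$ is holomorphic and $|K|_*\le1$ on
$$\Omega=\{|\arg\delta|<\pi/8,\ \ \delta_1/(2M_0)<|\delta|<2M_0\delta_1\}.$$

Take $\delta=\delta_*$ and $n$ from Proposition 2(ii). Let $\tilde z$ be the exact solution equal to $\hat z_n$ at $s=-r/2$. On $|s|\le r/2$ the residual is at most $2^{-n/2}(|s|/r)^\nu$. The proof of Proposition 3 therefore gives, at $ds_*$,
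$$\|\tilde z-\hat z_n\|\lesssim2^{-n/2}\varepsilon^{\nu(1-d^2)/2},\qquad \|z_+-\hat z_n\|\lesssim\varepsilon^{\nu/2}.$$
The difference $z_--\tilde z$ is at least $e^{-C/\delta_1}$ at $s_1$, so it is slow there by Proposition 1(i). Propositions 1 and 4 show that its size at $ds_*$ is $\simeq\varepsilon^{\nu(1-d^2)/2}$. It dominates the other two differences, and hence
$$|K(\delta_*)|_*\simeq\varepsilon^{\nu(1-d^2)/2}.$$

The function $V=-(\delta_1/\ell)\log|K|_*$ is nonnegative and superharmonic in $\Omega$. We have just shown that $V(\delta_*)\le C(1-d)$ for small $\varepsilon$, with $C$ independent of $d$. Consider harmonic measure in $\Omega\setminus[\delta_1/2,\delta_1]$, seen from $\delta_*$. On the slit it dominates a fixed multiple of normalized length, because after scaling by $\delta_1$ the domain is fixed and $\delta_*$ lies in a fixed compact subset. Therefore $V\le\sqrt{1-d}$ on the slit, outside a set of relative measure $C\sqrt{1-d}$.

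For such real $\delta$, the vector $K$ is fast. Otherwise Propositions 3 and 1(iii) would give $|K|_*\lesssim\varepsilon^{d\nu/2}$. Proposition 1(iii) now forces $D_e^2\le1+C\sqrt{1-d}$. Let $d\uparrow1$. ∎

## 4. The active phase and the spike count

From now on $\delta$ is real and satisfies (3). Thus $g$ changes by $o(\sqrt\varepsilon)$ in any bounded interval of $\tau$. Put
$$x_H=\sqrt{1-\varepsilon b},\quad u=x+x_H,\quad F(x)=x_Hu^2-u^3/3,\quad \Delta=\bar x+x_H,\quad \gamma=g-G(-x_H).$$
The ratio $\gamma/\Delta$ is positive and $\asymp1$. With $P=x'$, $Q=G(x)-g$ and $v=Y-\varepsilon bx+\text{const}$, system (2) reads
$$\varepsilon P=F(x)-v,\qquad v'=Q,\qquad\text{so that}\qquad \varepsilon P'=F'P-Q.\tag{10}$$
The function $q(x)=(G(x)-G(-x_H))/F'(x)$ is smooth and positive for $x<x_H$, and $q(-x_H)=1/2+O(\varepsilon)$. The deviation $Z=P-q(x)$ from this canard speed satisfies
$$\varepsilon Z'=(F'-\varepsilon q')Z+\gamma-\varepsilon qq'.\tag{11}$$
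Fix $C_1>1+\sup|qq'|$, where the supremum is over $\mathcal B\cap\{x\le0\}$.

A *climb* runs from a local minimum of $x$ to the next local maximum, and a *fall* does the reverse. By (10), minima have $x\le\bar x$ and maxima have $x\ge\bar x$.

### 4.1. Burst termination

**Proposition 6.** *The following hold for solutions in $\mathcal B$.*

*(i) Suppose that initially $u\le0$ and $Z\le0$. While $\gamma\le-C_1\varepsilon$, we have $Z\le0$ and $u\le C\sqrt{\varepsilon\ell}$. Suppose instead that initially $u\le0$ and $Z\ge0$. While $\gamma\ge C_1\varepsilon$ and until $x=0$, we have $Z\ge0$, and the time spent in $u\ge0$ is $O(\sqrt{\varepsilon\ell})$.*

*(ii) On any interval where $u>0$ and $\gamma\le0$, we have $\int(F')_+\,d\tau\le I+o(1)$.*

*(iii) Let $\sqrt\varepsilon\le h\le1$. While $|\Delta|\le h$, a fall that starts at $u\le h$ stays in $u\ge-Ch$.*

*(iv) A solution lying in $\mathcal B$ at phase $\psi_S-2\pi$ satisfies $x=\bar x+o(\sqrt\varepsilon)$ on $J_-$.*

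*Proof.* (i) By (11), $Z$ keeps its sign while $x\le0$. For $u\ge0$ we have
$$|Z|'\ge(cu/\varepsilon-C)|Z|+1.$$
In the first case $P\le C$. Along a climb this gives $|Z|\ge c\sqrt\varepsilon\,e^{cu^2/\varepsilon}$ for $u\ge\sqrt\varepsilon$, whereas $|Z|\le q$. In the second case $P\ge c$. Measuring time from $u=0$, we get $Z\ge c\sqrt\varepsilon\,e^{c\tau^2/\varepsilon}$ for $\tau\ge\sqrt\varepsilon$, whereas $Z\le C/\varepsilon$. Both bounds follow.

(ii) Here $Q>0$, so $v$ increases and $x$ has at most one turning point. The time with $|P|\ge\varepsilon^{-1/2}$ is thus $O(\sqrt\varepsilon)$. At all other times $v=F(x)+O(\sqrt\varepsilon)$. For $|x|<x_H$ we have $Q\ge qF'$, that is, $F'd\tau\le dv/q$. Since $1/q$ extends continuously to $[-x_H,x_H]$, where $F$ is increasing, the integral is at most $\int_{-x_H}^{x_H}F'dx/q+o(1)=I+o(1)$.

(iii) The variable $v$ increases only while $x>\bar x$, and then $|u|\le h$. At such times either $|P|\le1$ and $v\le Ch^2$, or $|dv/dx|\le Ch$. Hence $F(x)\le v\le Ch^2$ during the fall.

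(iv) Start when $\Delta=-L\sqrt\varepsilon/4$, and put $u_1=-L\sqrt\varepsilon/8$. In the region $u\ge u_1$ we have $Q\ge c(|u|+L\sqrt\varepsilon)$. There $v$ increases, $x$ turns at most once, and $v'\ge c\sqrt{|v|}$ whenever $|P|\le1$. A visit to this region therefore lasts $O(1)$, and it ends with $Z<0$. Outside the region, $Z>0$ implies $P\ge c$.

Thus within bounded time we reach $u\le u_1$ and $Z\le0$. From then on $P\le C$, by (i). A climb from $u_1$ to $u_1/2$ would lower $P^2$ by $cL^2$, by (10), so it cannot occur.

Now $\tilde m\ge\varepsilon b$ in the equation for $z-\bar z$, and (6) gives contraction at rate $b$. The time remaining before $J_-$ is $\asymp L\sqrt\varepsilon/\delta\gg\ell$. Hence $\|z-\bar z\|\le C\delta L\sqrt\varepsilon$ at the left endpoint of $J_-$. After that $\|z-z_-\|$ decreases, and (8) completes the proof. ∎

### 4.2. Burst onset and relaxation spikes

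Define the convex set
$$B_0=\{z:\ |z-z_-(\psi_0)|_*\le\varepsilon^{0.49\nu}\}.$$
Propositions 6(iv) and 1(i) give
$$\Pi(\mathcal B)\subset B_0\subset\mathcal B,\qquad |z_*(\psi_0)-z_-(\psi_0)|_*\lesssim\varepsilon^{\nu/2}.\tag{12}$$
Solutions from $B_0$ stay exponentially close to $z_-$ up to $s=\min(D_e,7/5)s_*$, because $0.49+0.5-(7/5)^2/2>0$.

Suppose $D_e\le7/5$. One unit of time before the exit, $z_--z_+$ already has size $\simeq1$, so it is fast. Proposition 1(iv), (5) and (8) then show that every solution from $B_0$ satisfies, at the exit,
$$x=\bar x\pm(1+o(1))\sqrt\varepsilon,\qquad v=F(\bar x)+o(\Delta\sqrt\varepsilon),\qquad \Delta\asymp\sqrt{\varepsilon\ell}.\tag{13}$$
Call a subsequent climb *regular* if it reaches $x=0$ with $\gamma\ge C_1\varepsilon$ up to that time.

**Proposition 7.** *Let $D_e\le7/5$. A solution from $B_0$ spikes within bounded time after the exit. While $\Delta\ge L\sqrt\varepsilon$, it then oscillates between $\pm2+O(\sqrt\varepsilon)$ with period $T(g)+O(\sqrt\varepsilon)$. Afterwards, as long as its climbs are regular, each oscillation runs between $\pm2+o(1)$ and spends time $O(\sqrt{\varepsilon\ell})$ in $|x|<x_H$.*

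*Proof.* *The exit.* Freeze $\bar x$ at its exit value and put $w=|x-\bar x|$. We claim
$$\varepsilon|P|\ge cw(w+\Delta)\tag{14}$$
until $x=3/2$ for the plus sign in (13), and until $u=-\Delta/2$ for the minus sign. Indeed, $|F(x)-F(\bar x)|$ has such a lower bound. While (14) holds, $|dv/dx|\le C\varepsilon/\Delta$, so $v-F(\bar x)=o(w\Delta)$. This proves the claim by continuation.

The plus sign gives a spike at once. With the minus sign, (10) brings $P$ to zero in a further time $O(\varepsilon\Delta^{-1}\log\ell)$. A climb then starts from $u=-(1+o(1))\Delta$.

*Climbs with $\Delta\ge L\sqrt\varepsilon$.* For $u<0$, (10) says that $P$ relaxes to $Q/F'$. Hence $P\le C(1+\Delta/|u|)$. By (11), $Z$ becomes positive after a short initial layer, so $P\ge c$. The strip $|u|\le\sqrt\varepsilon$ is crossed in time $O(\sqrt\varepsilon)$, and $-C\sqrt\varepsilon\le v\le0$ at $u=0$.

After that, $v$ can increase only for $u\ge\Delta/2$. While $v\le F/2$ it obeys $dv/dx\le C\varepsilon/u$. Since $\Delta\gg\sqrt\varepsilon$, the inequality $v\le F/2$ persists, and
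$$\varepsilon P\ge cu^2\qquad(u\ge0,\ x\le3/2).\tag{15}$$
The jump takes time $O(\sqrt\varepsilon)$. In a further time $O(\varepsilon\ell)$, the solution turns at $x=2+O(\sqrt\varepsilon)$.

Up to $u=-\sqrt\varepsilon$, compute the time from $d\tau=(F'dx-\varepsilon\,dP)/Q$. Since $|P/Q|\le C/|u|$ and $|Q|\ge c|u|$, integration by parts bounds the second term by $O(\sqrt\varepsilon)$. For a climb from $-2+O(\sqrt\varepsilon)$, the first term gives the left-branch part of $T(g)$, up to $O(\sqrt\varepsilon+\delta\ell)$.

Falls are covered by the symmetry $x\mapsto-x$, $g\mapsto2ab-g$, under which $\Delta$ becomes $x_H-\bar x\ge c$.

*The remaining regular climbs.* Again $Z>0$ after the initial layer. Proposition 6(i) gives the time bound up to $x=0$. It also gives $v\le Cu\sqrt{\varepsilon\ell}$ for $u\ge0$. Hence (15) holds for $u\ge\varepsilon^{1/4}$, and the jump ends at $2+o(1)$. ∎

**Proof of Theorem 1.** We have $D\ge\min(D_e,7/5)$. If $D_e\le7/5$, then $D=D_e+O(\delta/s_*)$. Parts (i) and (ii) follow from Propositions 3 and 5.

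For (iii), by (12) every solution eventually begins each cycle in $B_0$. Each oscillation with $\Delta\ge L\sqrt\varepsilon$ contributes $1+O(\sqrt\varepsilon)$ to $\int d\tau/T(g)$. Within $O(L\sqrt\varepsilon)$ of $\psi_S$ there are $O(L\sqrt\varepsilon/\delta)$ spikes, since $v$ must vary by $4/3-o(1)$ between two of them. There are none later in the cycle, by Proposition 6(iv). Thus
$$\delta N=\int_{\psi_N+Ds_*}^{\psi_S}\frac{d\psi}{T(g)}+O(L\sqrt\varepsilon).$$
Since $L\sqrt\varepsilon=o(s_*)$ and $T$ is continuous at $\mu$, this is (4). ∎

### 4.3. Sensitivity along the spike train

Let $(\xi,\tilde\upsilon)$ be a tangent vector in the coordinates $(x,v)$. Where $P\ne0$, put $\alpha=\xi/P$ and $\sigma=\alpha Q-\tilde\upsilon$. At fixed $x$, $\alpha$ is the advance in arrival time and $\sigma$ is the variation of $\varepsilon P$. Differentiation gives
$$\alpha'=\frac{\sigma}{\varepsilon P},\qquad \sigma'=\frac{Q\sigma}{\varepsilon P}-g'\alpha.\tag{16}$$

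**Proposition 8.** *Let $D\le4/3$, and consider a solution from $B_0$.*

*(i) From the exit until $\gamma$ falls to $C_1\varepsilon$, tangent vectors are amplified by $\lesssim1$.*

*(ii) Suppose that $|\upsilon|\le C\varepsilon|\xi|/\Delta$ at the exit. When a climb preceded only by regular climbs crosses $x=-3/2$, we have $|\alpha|\gtrsim\|\zeta_{\rm exit}\|$ and $|\sigma|\le C\delta|\alpha|$.*

*Proof.* Divide the orbit into *landings* and the *flights* between them. A landing is a passage through $|x|\ge3/2$, with scale $h=1$, or the passage through $u\le-\Delta/2$ after an exit with the minus sign, with $h=\Delta$. Subscripts $0$ and $1$ denote the start and end of a piece.

*Landings.* Use $\tilde\alpha=\alpha-\sigma/Q$ and $\tilde\sigma=\sigma P/Q$, which remain regular at $P=0$. They satisfy
$$\tilde\alpha'=(G'\tilde\sigma+g'\tilde\alpha)/Q,\qquad \tilde\sigma'=F'\tilde\sigma/\varepsilon-P\tilde\alpha'.$$
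Here $F'\le-ch$, $|Q|\asymp h$, $\int|P|\,d\tau\le Ch$, and the duration is $\asymp h$. Also $|P_0|\le Ch^2/\varepsilon$ and $|P_1|\ge c$. Gronwall's inequality gives
$$|\tilde\sigma|\le C(h/\varepsilon)|\sigma_0|e^{-ch(\tau-\tau_0)/\varepsilon}+C\delta\sup|\tilde\alpha|.$$
It follows that
$$|\alpha_1-\alpha_0|\le C(|\sigma_0|/h+\delta|\alpha_0|),\qquad |\sigma_1|\le C(e^{-ch^2/\varepsilon}+\delta)|\sigma_0|+C\delta|\alpha_0|.\tag{17}$$

*Flights with $\Delta\ge L\sqrt\varepsilon$.* Full downward flights are included by symmetry. By (14) and (15), $\int(Q/(\varepsilon P))_+\,d\tau=O(1)$. Hence
$$|\sigma|\le\Sigma:=C(|\sigma_0|+\delta\sup|\alpha|).$$
On the part $u\le\Delta/2$ of an upward flight, $Q\le-c\Delta$, so $|\sigma|'\le-c\Delta|\alpha'|+C\delta|\alpha|$. On its remaining part, and on the exit flight, (14) and (15) give $\int|dx|/(\varepsilon P^2)\le C/\Delta$. In all cases
$$\int|\alpha'|\,d\tau\le C\Sigma/\Delta.$$

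Thus $|\alpha|+|\sigma|/\sqrt\varepsilon$ grows by a bounded factor on each of the $O(1/\delta)$ pieces. Moreover, if $|\sigma|\le C\sqrt\varepsilon|\alpha|$ initially, a flight and a landing multiply $\alpha$ by $1+o(1)$ and leave $|\sigma|=o(\sqrt\varepsilon|\alpha|)$. By (13), the hypothesis of (ii) implies this initial inequality.

*The remaining regular climbs.* There are $O(L\sqrt\varepsilon/\delta)$ of them. By (6),
$$(\log\|\zeta\|)'\le(F')_+/\varepsilon+b.\tag{18}$$
By Propositions 7 and 6(i), they add only $O(L\sqrt\ell/\delta)=o(\ell/\delta)$ to $\log\|\zeta\|$. This bound includes a final climb cut off at $\gamma=C_1\varepsilon$, and proves (i).

For (ii), take $\alpha>0$. Now $-g'\asymp\delta$. Between $x=-3/2$ and $x=-5/4$, (16) changes $\alpha$ by a factor $1+O(\delta)$ and drives $\sigma$ to a positive value $\asymp\varepsilon\delta\alpha$. From then on
$$\sigma>0\ \text{ and }\ \alpha\text{ increases, as long as }P>0.\tag{19}$$
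Since $\sigma'=Q\alpha'-g'\alpha$, we have $\sigma\le C\varepsilon^{1/4}\alpha$ up to $u=\varepsilon^{1/4}$. By (15), this remains true to the end of the flight. The landing then changes $\alpha$ by a factor $1+o(1)$ and restores $|\sigma|\le C\delta\alpha$. Multiplying over all pieces proves (ii). ∎

## 5. The two spike-adding mechanisms

### 5.1. Smooth spike adding below the threshold

**Proof of Theorem 2(i).** Follow a tangent vector along a solution from $B_0$ through one cycle.

1. Up to the exit, its amplification is $\lesssim\varepsilon^{\nu(1-D^2)/2}$, by Proposition 1.
2. Until $\gamma=C_1\varepsilon$, it is $\lesssim1$, by Proposition 8.
3. The window $|\gamma|\le C_1\varepsilon$ lasts $O(\varepsilon/\delta)$. By (18), it contributes $e^{O(1/\delta)}$.
4. After this window, the first interval with $u>0$ contributes at most $e^{(I+o(1))/\varepsilon}$, by Proposition 6(ii). It ends with $Z<0$, so afterwards $(F')_+\le C\sqrt{\varepsilon\ell}$. The rest of the time before $J_-+2\pi$ contributes $e^{O(L\sqrt\ell/\delta)}\lesssim1$.
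5. The remainder of the cycle contributes $\lesssim\varepsilon^{\nu/2}$, by Propositions 6(iv) and 1(i).

Therefore, on $B_0$,
$$\log|d\Pi|_*\le\frac I\varepsilon-\frac{(2-D^2)\lambda\ell}{2\delta}+o\Big(\frac1\varepsilon+\frac\ell\delta\Big).$$
The first two terms equal $(I/\varepsilon)(1-\delta_c/\delta)$. For $\delta\le(1-\eta)\delta_c$, the right side tends to $-\infty$. Thus $\Pi$ is a contraction of the convex set $B_0$ into itself. By (12), its fixed point attracts every orbit. ∎

### 5.2. Folded saddle canards above the threshold

Assume the hypotheses of Theorem 2(ii). Then $\delta\ge c\varepsilon\ell$. Put $\tau=0$ at $\psi_S$, so that the window $|\gamma|\le C_1\varepsilon$ lies in $\tau=o(1)$. Define
$$B=\{z:\ |z-z_*(\psi_0)|_*\le r_B\},\qquad r_B=\varepsilon^{(1/2+\eta/20)\nu}.$$
This is a parallelogram inside $B_0$. Let $B^\pm$ be its sides $\upsilon=\pm r_B$.

**Proposition 9.** *All solutions from $B$ fire the same number $n$ of spikes before a climb that crosses $u=0$ at $\tau=o(1)$. No later climb of the cycle reaches $x=1$. The maximum $M(z)$ of $x$ on this climb is continuous on $B$. For some fixed $\eta_1\in(0,1/2)$, we have $M\le1-\eta_1$ on one of $B^\pm$ and $M\ge1+\eta_1$ on the other.*

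*Proof.* *Step 1: locating the tangency.* Call the first nonregular climb of $z_*$ *critical*. By Proposition 6(i), it neither ends nor crosses $u=0$ before $\tau=-o(1)$. We show that no later climb reaches $x=1$. Fix a small $h>0$.

If the critical climb reaches $u=h$, then $v$ must increase by at least $c$ before the solution comes back down. The next climb starts at $\tau\ge c$, and Proposition 6(i) applies.

Otherwise, Proposition 6(iii) shows that the next climb, if it starts at $\tau\le1$, starts at $x>-3/2$. Compare the two climbs using $\varepsilon\,dP/dx=F'-Q/P$. The later one starts with the smaller $P$ and has the larger $Q$ at each $x$, because $g$ decreases. Its $P$ stays smaller, so it ends lower. By induction this holds for all climbs starting at $\tau\le1$. Proposition 6(i) covers the others.

Hence the tangency occurs on the critical climb. That climb crosses $u=0$ at $\tau=o(1)$. Indeed, if it crossed at $\tau\ge c$, then (11) would make $Z$ negative beforehand at a time when $\gamma\le-C_1\varepsilon$, and Proposition 6(i) would stop it.

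It therefore crosses $x=-3/2$ at $\tau\le-c$. Up to that time, Propositions 1 and 8(i) keep all solutions from $B$ exponentially close to $z_*$. They have the same earlier spikes and a corresponding climb, which we also call critical.

*Step 2: detachment.* On these climbs $\gamma=O(\delta)$. By (11), $Z=O(\delta/\sqrt\varepsilon)=O(\varepsilon^{1/6})$ from $x=-3/2$ to $u=\sqrt\varepsilon$. So each crosses $u=0$ at $\tau=o(1)$, and the argument of Step 1 excludes later spikes. Each maximum has $Q>0$ and is nondegenerate, so $M$ is continuous.

Say that the climb *detaches* at the first $x_d$ where $|Z|=\varepsilon^{1/8}$. Until then $P=q+o(1)$. After detachment, (11) gives $|Z|'\ge c|Z|/\sqrt\varepsilon$ while $x$ stays below any fixed number less than $1$.

Suppose that $x_d$ is bounded away from $1$. If $Z<0$, the climb ends in time $o(1)$, at $M=x_d+o(1)$. If $Z>0$, it jumps in time $o(1)$ to the right branch, so $M>1$ and $F(M)=F(x_d)+o(1)$. Conversely, a climb that stays attached until $x$ is close to $1$ has $M$ close to $1$, since $v$ increases. In particular, $z_*$ does not detach before any fixed $x_1<1$.

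*Step 3: the sides of $B$.* Let $I(x_1)$ be the integral defining $I$, truncated at $x_1$. Choose $x_1<1$ with
$$I(x_1)>\frac{1+\eta/2}{1+\eta}\,I.$$
Join $z_*(\psi_0)$ to $z\in B^\pm$ by a segment. Its tangent vector is slow and has size $r_B$. Apply Propositions 1, 4 and 8(ii); the hypothesis on $\tilde m$ in Proposition 4 follows from Proposition 3 with $d=1/2$. At $x=-3/2$ on the critical climb we obtain
$$|\alpha|\gtrsim r_B\,\varepsilon^{\nu(1-D^2)/2}\ge\exp\Big(-\frac{1+\eta/2}{1+\eta}\,\frac I\varepsilon\Big),\qquad |\sigma|\le C\delta|\alpha|.\tag{20}$$
Here we used $2-D^2\ge2/9$. The number $\alpha$ is nonzero for every nonzero slow vector at every point of $B$. By connectedness and linearity, it has one sign for $B^+$ and the opposite sign for $B^-$.

Suppose $\alpha>0$. By (19), $P$ at fixed $x\ge-5/4$ increases along the segment. So no intermediate solution detaches before one of the two endpoint solutions does.

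If $z$ did not detach before $x_1$, all these solutions would have $P=q+o(1)$ up to $x_1$. Equation (16) gives $\sigma\ge c\varepsilon\delta\alpha_0$ at $u=0$, where $\alpha_0$ is the value in (20). After that, $\sigma$ grows by at least
$$\exp\int_{-x_H}^{x_1}\frac{Q\,dx}{\varepsilon P^2}=\exp\frac{I(x_1)+o(1)}\varepsilon.$$
By (20), $\sigma\ge1$ at $x_1$ along the entire segment. This is impossible, since its integral along the segment is the change of $\varepsilon P$.

Thus $z$ detaches before $x_1$, and monotonicity forces $Z>0$ there. When $\alpha<0$, the same argument gives $Z<0$. Step 2 completes the proof. ∎

Define the disjoint compact sets
$$K_0=\{z\in B:1-\eta_1\le M\le1-\eta_1/2\},\qquad K_1=\{z\in B:1+\eta_1/2\le M\le1+\eta_1\}.$$
Solutions from $K_i$ fire $n+i$ spikes in the cycle.

For $z\in K_0\cup K_1$, let $\tau_1(z)$ be the time at which the climb after the critical one crosses $u=0$. Step 2 determines the branches followed on the way up. On the way down, $|P|'\ge Q/\varepsilon$ in the middle strip, so that strip is crossed in time $o(1)$. The solution then climbs the left branch with $P=q+o(1)$.

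Let $x_l(v)<x_m(v)<x_r(v)$ be the roots of $F=v$ at $\varepsilon=0$, and put $t_j(v)=1/|G(x_j(v))-\mu|$. Integrating $d\tau=dv/Q$ gives
$$\tau_1=o(1)+\begin{cases}\displaystyle\int_0^{F(M)}(t_m+t_l)\,dv&\text{on }K_0,\\[3mm] \displaystyle\int_0^{F(M)}(t_m-t_r)\,dv+\int_0^{4/3}(t_r+t_l)\,dv&\text{on }K_1.\end{cases}\tag{21}$$
Since $t_m>t_r$, both limiting expressions are strictly monotone in $M$.

### 5.3. Ringing after the burst

Let $z_0=(x_0,Y_0)$ be the solution through the folded saddle at $\tau=0$. It is $z_*$ shifted by one period. For a solution $z$ from $K_0\cup K_1$, put $\zeta=z-z_0$. Let $\varphi$ be the continuous argument of $\sqrt\varepsilon\,\xi+i\upsilon$ that lies in $(-\pi/2,\pi/2)$ when the critical climb passes $x=0$.

**Proposition 10.** *At the left endpoint of $J_-+2\pi$,*
$$\|\zeta\|\simeq1,\qquad \varphi=\varphi_0-\tau_1(z)/\sqrt\varepsilon+o(\varepsilon^{-1/2}),$$
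*where $\varphi_0$ does not depend on $z$.*

*Proof.* Dots denote derivatives with respect to $\hat t=\tau/\sqrt\varepsilon$. Put $\beta=-F'(\bar x)/\sqrt\varepsilon$. For $\tau\ge0$ in the range considered, $\beta\asymp\sqrt\varepsilon+\delta\tau/\sqrt\varepsilon$ and $\dot\beta=O(\delta)$. The energies used below are versions of the classical first integral at a canard point [11].

*Step 1: small oscillations.* Let $\hat x=\bar x+O(\delta\sqrt\varepsilon)$ with $\hat x'=O(\delta)$, and put $w=(x-\hat x)/\sqrt\varepsilon$. For $\beta\le1$ and $(w,\dot w)$ in a compact subset of $\{\dot w<1/2\}$, (10) gives
$$\ddot w+\beta\dot w+w(1-2\dot w)=O\big(\sqrt\varepsilon(|w|+|\dot w|)\big)-\mathcal E[\hat x]/\sqrt\varepsilon.$$
For a small constant $c_0$, the function
$$V=\tfrac12w^2-\tfrac12\dot w-\tfrac14\log(1-2\dot w)+c_0\beta w\dot w$$
is comparable to $w^2+\dot w^2$ there. Differentiating,
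$$\dot V\le(-c\beta+C\sqrt\varepsilon)V+C\varepsilon^{-1/2}|\mathcal E[\hat x]|\sqrt V.\tag{22}$$

Apply this to $x=x_0$ and $\hat x=\bar x$. Initially $\sqrt V=O(\delta)$, and $\mathcal E[\bar x]/\sqrt\varepsilon=O(\delta\beta)$. The term $C\sqrt\varepsilon$ matters only for $\tau=O(\varepsilon/\delta)$. Hence $x_0=\bar x+O(\delta\sqrt\varepsilon)$ and $x_0'=O(\delta)$ while $\beta\le1$. We may therefore use (22) with $\hat x=x_0$ and zero residual. From $\beta=1$ up to $J_-+2\pi$, (6) keeps $x_0=\bar x+o(\sqrt\varepsilon)$.

*Step 2: large oscillations.* After $\tau_1$, put
$$U=u/\sqrt\varepsilon,\qquad S=-2Z>0,\qquad \Gamma=-\gamma/\sqrt\varepsilon.$$
By Proposition 6(i) and (iii), $|U|\le C\sqrt\ell$. For bounded $\tau\ge\tau_1$ we have $c\sqrt\varepsilon\,\ell\le\Gamma=o(1)$. Equation (11) gives
$$\dot U=\tfrac12(1-S)+O(\sqrt\varepsilon(1+|U|)),\qquad \dot S=\big(2U+O(\sqrt\varepsilon(1+U^2))\big)S+2\Gamma+O(\sqrt\varepsilon).$$
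With $H=2(U+\Gamma)^2+S-1-\log S$, it follows that
$$\frac{d}{d\hat t}e^{-H}\ge2\Gamma(S-1)^2e^{1-S-2(U+\Gamma)^2}-C\sqrt\varepsilon.\tag{23}$$

Choose $H_0$ so that $H\ge H_0$ and $1/2\le S\le3/2$ imply $|U|\ge2$. While $H\ge H_0$:

- if $S\le1/2$, then $1/5\le\dot U\le1$;
- if $S\ge3/2$, then $\dot U\le-1/5$;
- in between, $\dot S$ has the sign of $U$ and $|\dot S|\ge1$.

The solution therefore makes loops of $\hat t$-duration $O(\sqrt\ell)$. Each loop crosses $|U|\le1$ with $S\le1/2$. By (23), it increases $e^{-H}$ by at least $c\Gamma-C\sqrt{\varepsilon\ell}\ge c\Gamma/2$.

So $H\le H_0$ after $O(1/\Gamma)=o(\varepsilon^{-1/2})$ loops, at a time $\tau_2=\tau_1+O(\ell^{-1/2})$. The function $\xi$ has two zeros per loop, and $O(1)$ zeros between the critical climb and $\tau_1$. Hence $\varphi(\tau_2)=o(\varepsilon^{-1/2})$.

*Step 3: the winding.* By (5),
$$\dot\varphi=1+(\beta_0+O(|w|))\sin\varphi\cos\varphi,\qquad \beta_0=\frac{x_0^2-1-\varepsilon b}{\sqrt\varepsilon}=O(\beta),\tag{24}$$
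where now $w=\xi/\sqrt\varepsilon$. From $\tau_2$ on, (22) gives $|w|\le C\exp(-c\int\beta\,d\hat t)$ while $\beta\le1$. After that, $\|\zeta\|$ decreases by (6).

For any large fixed $\tau_3$, we have $\beta=o(1)$ on $[\tau_2,\tau_3]$, and $\int|w|\,d\hat t=O(\sqrt\varepsilon/\delta)=o(\varepsilon^{-1/2})$. Hence
$$\varphi(\tau_3)=(\tau_3-\tau_1)/\sqrt\varepsilon+o(\varepsilon^{-1/2}).$$

For $\tau\ge\tau_3$ we have $|w|\le e^{-W}$, where $W=c\min(\delta\tau^2/\varepsilon,1/\delta)$. Choose $\tau_3$ so that $W\ge4\ell$. The remaining time can be divided into $O(\ell)$ intervals, on each of which $\int|\beta_0|\,d\hat t$ is at most half the initial value of $W$. Each interval has $\hat t$-length at most $1/\varepsilon$.

On each interval, Gronwall's inequality shows that deleting $O(|w|)$ from (24) changes the final angle by less than $1$. The resulting equation is independent of $z$. Its flow preserves order and commutes with translation by $\pi$. The difference between the angles of any two solutions thus changes by only $O(\ell)$ after $\tau_3$. This proves the formula for $\varphi$.

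*Step 4: the amplitude.* At $\tau_1$ we have $\xi'=1/2+o(1)$, so $\|\zeta\|\ge c\varepsilon$. Afterwards $|\tilde m|\le C\sqrt{\varepsilon\ell}$, for a time $O(L\sqrt\varepsilon/\delta)$. By (6), $\log\|\zeta\|$ changes by $o(\ell/\delta)$. ∎

### 5.4. The horseshoe

We use the following theorem on stretching along paths [18, 19].

> Let $B$ be a topological rectangle with opposite sides $B^\pm$, let $\Pi$ be continuous and injective on $B$, and let $K_0,K_1\subset B$ be disjoint compact sets. Suppose that every path in $B$ joining $B^\pm$ has, for each $i$, a subpath in $K_i$ whose image lies in $B$ and joins $B^\pm$. Then, on a compact invariant subset of $K_0\cup K_1$, the itinerary map semiconjugates $\Pi$ to the full two-sided shift. Every periodic itinerary is realized by a periodic point.

**Proof of Theorem 2(ii).** Take a path in $B$ joining $B^\pm$. By Proposition 9, it has a subpath in $K_i$ joining the two extreme values of $M$ in $K_i$. By (21) and Proposition 10, $\varphi$ at the left endpoint of $J_-+2\pi$ varies by at least $c/\sqrt\varepsilon$ along this subpath.

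The subpath therefore contains two points at which $\chi=0$ there, with opposite signs of $\upsilon$. These two differences stay slow, so $\upsilon$ keeps its sign. At $\psi_0+2\pi$ they satisfy $|\upsilon|\simeq\varepsilon^{\nu/2}$, which exceeds $r_B$.

Between these points there is a smaller subpath whose image has $|\upsilon|\le r_B$ and joins $\upsilon=\pm r_B$. By Proposition 1(i), each difference in this image is either slow or at most $e^{-c/(\varepsilon\delta)}$. In both cases $|\zeta|_*\le r_B$. Since $z_0(\psi_0+2\pi)=z_*(\psi_0)$, the image lies in $B$ and joins $B^\pm$. The stretching theorem applies, and the symbol $i$ corresponds to $n+i$ spikes. ∎

### 5.5. Existence of both kinds of transition

**Proof of Theorem 2(iii).** The function $A(R)$ is real analytic on $(\mu,G(1))$. To see this, split its integral at a fixed level $g_1\in(\mu,R)$, and use $g$ as the variable below that level. The quotient $A/\lambda$ is positive and tends to zero as $R\downarrow\mu$. It is therefore strictly monotone on some short interval arbitrarily close to $R_0$.

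Fix $\eta'$ much smaller than $\eta$, and start with $R$ at the end of that interval where $A/\lambda$ is larger. The condition $\operatorname{dist}(\nu,\mathbb Z)\ge1/4$ holds for asymptotically half of the frequencies. By Theorem 1(ii), we can choose $\delta$ that satisfies it, lies within relative distance $\eta'$ of $\theta\lambda\varepsilon\ell/(2I)$, and has $D\le1+\eta'/2$.

Move $R$ across the interval with $\nu$ fixed. Stop at the other end, or earlier if $D$ reaches $1+\eta'$. This is well defined: $D$ is lower semicontinuous, and it is continuous where $D\le4/3$ because the first spike is transverse. Along the resulting arc, (4) reads
$$N=\nu\Big(\frac{A}{\lambda}-\frac{(D+o(1))\sqrt{\varepsilon\ell}}{T(\mu)}\Big).$$
In either case, $N$ decreases by at least $c\nu\sqrt{\varepsilon\ell}$, which tends to infinity. ∎

## 6. Discussion

The folded saddle identified in [15] supplies the canard through which a spike is added. For $D\le4/3$, the effect of that canard depends on how much of its timing the neuron remembers one cycle later. Below $\omega_c$, the remaining perturbation is too small for even the longest folded saddle canard to amplify to order one. Above $\omega_c$, at a nonresonant transition, it can decide whether the next burst has an extra spike.

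For $b=0.8$ one finds $I\approx2.47$. Inserting $a=0.875$, $E=0.5$, $\varepsilon=0.08$ and $D=1$ gives $\omega_c\approx0.005$, which is inside the range simulated in [15]. This number is only an illustration, since the proofs give no explicit bound on how small $\varepsilon$ must be.

Several questions remain. We have not classified transitions with $D>4/3$, resonant transitions above the threshold, or those with $\delta/\delta_c\to1$. The horseshoe is an invariant set, and we do not claim that it attracts. We have also not treated the Morris–Lecar model, for which [15] reports a similar diagram.

## 7. Appendix

### 7.1. Series approximations near the folded node

*Proof of Proposition 2(i).* For $h=\sum h_ks^k$ put
$$\|h\|_r=\sum|h_k|r^k,\qquad \|h\|_r^+=\sum(1+k|\delta|)|h_k|r^k.$$
Let $\mathcal Lh=h-(\delta/\lambda)sh_s$. On polynomials of degree at most $n$, the hypothesis gives $\|\mathcal L^{-1}h\|_r^+\le\vartheta^{-1}\|h\|_r$. Write
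$$\mathcal E[\bar x+h]=\mathcal E[\bar x]+\mathcal Lh+\mathcal N(h),\qquad \|\mathcal E[\bar x]\|_r\le C_2|\delta|.$$
Recall that $G'(\bar x)=1+O(s)$ and $\bar x^2-1=-s/\lambda+O(s^2)$. On the ball $\|h\|_r^+\le2C_2|\delta|/\vartheta$ of such polynomials, the Lipschitz constant of $\mathcal N$ from $\|\cdot\|_r^+$ to $\|\cdot\|_r$ is therefore at most
$$C\Big(r+\frac{\varepsilon+|\delta|}r+\frac{\varepsilon n|\delta|}{r^2}\Big).$$
Choose $r$, and then $\varepsilon$, so that this is less than $\vartheta/2$ at both radii $r$ and $r/2$.

Let $\pi_n$ denote truncation to degree $n$. The map $h\mapsto h-\mathcal L^{-1}\pi_n\mathcal E[\bar x+h]$ is a contraction of the ball. Its fixed point is holomorphic in $\delta$ and defines $\hat x_n=\bar x+h$. The residual has norm at most $1$ and no terms of degree at most $n$. This is the required bound. ∎

If the hypotheses also hold for $2n$, the contraction at degree $2n$ and radius $r/2$ moves $\hat x_n-\bar x$ by at most $C2^{-n}$. Hence
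$$|\hat x_{2n}-\hat x_n|\le C2^{-n}\qquad(|s|\le r/2).\tag{25}$$

### 7.2. Divergence of the formal solution

Let $\sum_{j\ge0}X_j(\psi)\delta^j$, with $X_0=\bar x$, be the formal solution of $\mathcal E=0$. We claim that, uniformly for small $\varepsilon$,
$$\max_{-r/4\le s\le-r/8}|X_j|\ge(cj)^j\qquad(j\ge2\text{ even}).\tag{26}$$

Use $\bar x$ as the variable. Then
$$\partial_\psi=\frac{g_\psi}{G'(\bar x)}\partial_{\bar x},\qquad g_\psi^2=R^2-G(\bar x)^2,\qquad g_{\psi\psi}=-G(\bar x).$$
The equation at order $j$ expresses $G'(\bar x)X_j$ through earlier coefficients. By induction, $X_j$ is rational in $\bar x$ for even $j$, and is $g_\psi$ times a rational function for odd $j$. It grows at most linearly at infinity. For $j\ge1$ its only poles are the two zeros of $G'$, and their order is at most $3j-1$.

At the zero $x_c=i\sqrt{(1-b)/b}$, write $X_j=k_j(\bar x-x_c)^{1-3j}+\cdots$, with $k_0=1$. The terms involving $\varepsilon\partial_\psi^2$, the variation of the damping coefficient, and the cubic part of $G$ at $x_c$ have lower pole order. The remaining terms give
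$$k_j+\frac12\sum_{i=1}^{j-1}k_ik_{j-i}+(4-3j)\,\Theta\,k_{j-1}=0,\qquad \Theta=\frac{(\varepsilon b-1/b)\sqrt{R^2-G(x_c)^2}}{G''(x_c)^2}.$$
Since $G(x_c)$ is not real, $|\Theta|\ge c$. Put $k_j=-\Theta^ja_j$ for $j\ge1$. Then $a_1=1$ and
$$a_j=(3j-4)a_{j-1}+\frac12\sum_{i=1}^{j-1}a_ia_{j-i}\ge(j-1)!\,.$$

For even $j$, the function $G'(\bar x)^{3j-1}X_j$ is thus a polynomial of degree at most $6j$, of modulus at least $(cj)^j$ at $x_c$. Bernstein's lemma [20] bounds a polynomial of degree $k$ at a fixed point by $C^k$ times its maximum on a fixed interval. This proves (26).

### 7.3. Separation at a complex frequency

*Proof of Proposition 2(ii).* Choose an even $j\in[1/\delta_1,1/\delta_1+2]$, a point $s_1$ attaining the maximum in (26), and $n=\lceil\ell j\rceil$. For any fixed $M_0$, part (i) applies on a neighborhood of
$$\mathcal W=\{|\delta|\le\lambda/(2n)\}\cup\{|\delta|\le M_0\delta_1,\ |\arg\delta|\ge\pi/16\},$$
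with $\vartheta$ independent of $M_0$.

Let $\hat X_{n,j}$ be the coefficient of $\delta^j$ in $\hat x_n$. As $n'\to\infty$, each $\delta$-coefficient of $\mathcal E[\hat x_{n'}]$ tends to zero locally uniformly in $|s|<r$, by Cauchy's estimate. The formal recursion then gives $\hat X_{n',j}\to X_j$. Summing (25) over $n'=n,2n,4n,\dots$, we get
$$|X_j-\hat X_{n,j}|\le C\sum_{n'}(4n'/\lambda)^j2^{-n'}=(o(1)\,j)^j.$$
Hence $|\hat X_{n,j}(s_1)|\ge(c_3/\delta_1)^j$, with $c_3$ independent of $M_0$.

Compute this coefficient by Cauchy's formula on $\partial\mathcal W$. Let $\mathcal C$ be the part of the boundary formed by the two radial segments and the small arc. On $\mathcal C$ write $\hat x_n=x_--(x_--\hat x_n)$. The integral containing $x_-$ can be moved out to $|\delta|=M_0\delta_1$. Thus, at $s_1$,
$$(c_3/\delta_1)^j\le C(M_0\delta_1)^{-j}+\int_{\mathcal C}|x_--\hat x_n|\,|\delta|^{-j-1}|d\delta|.\tag{27}$$

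On $\mathcal C$, contraction from $s=-r/2$ to $s_1$ and the residual bound $2^{-n}$ give $|x_--\hat x_n|\le Ce^{-c/|\delta|}$. For large $M_0$, the part of the integral with $|\delta|\le\delta_1/M_0$ is therefore at most $C(M_0e^{-cM_0/2}/\delta_1)^j$.

Fix $M_0$ so large that this part and the first term on the right of (27) together make up at most half of the left side. Somewhere on the remaining radial segments we must then have $|x_--\hat x_n|\ge e^{-C/\delta_1}$. That point is $\delta_*$. ∎
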